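# The Exact Step-Size Threshold of the Generalized Forward-Reflected-Backward Method for Monotone Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soe, Vetrivel and Yao proved that the generalized forward–reflected–backward (GFRB) method with a non-decreasing step-size rule converges weakly when the constant $c_2$ of that rule is below $(1-\alpha)/(2+2|\delta|)$. For every $\alpha\in[0,1)$ and $\delta\in\mathbb R$, we replace this bound by the exact threshold. Below the threshold the same algorithm converges under the same assumptions, and above it the algorithm fails on a finite-dimensional problem. The threshold exceeds the known bound whenever $(\alpha,\delta)\ne(0,0)$, and the ratio of the two is unbounded. We give a variational formula for all parameters and evaluate it explicitly outside a bounded set.

## 1. Introduction

Let $A$ be a maximally monotone operator on a real Hilbert space $\mathbb H$, and let $B:\mathbb H\to\mathbb H$ be monotone and $L$-Lipschitz. We consider the inclusion
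$$0\in(A+B)(x),\tag{1}$$
which is assumed to have a solution. The forward–backward method [7] may fail on (1) when $B$ is not cocoercive. Tseng [13] overcame this with a second evaluation of $B$ per iteration. The forward–reflected–backward (FRB) method of Malitsky and Tam [8] needs only one evaluation and converges for $\lambda L<1/2$. It is the case $\alpha=\delta=0$ of the GFRB method [2],
$$x_{k+1}=J_{\lambda A}\big((1-\alpha)x_k+\alpha x_{k-1}-\lambda(2+\delta)Bx_k+\lambda(1+2\delta)Bx_{k-1}-\lambda\delta Bx_{k-2}\big),\tag{2}$$
where $\alpha\in[0,1)$, $\delta\in\mathbb R$ and $J_{\lambda A}=(I+\lambda A)^{-1}$. This method is known to converge when
$$\lambda L<c_0:=\frac{1-\alpha}{2(1+|\delta|)}.$$
For $\delta=0$, negative inertia is also treated in [9].

To avoid knowing $L$, Soe, Vetrivel and Yao [12] combined (2) with the step-size rule of Hoai [4]. The rule reduces the step when $\lambda_{k-1}\|Bx_k-Bx_{k-1}\|>c_2\|x_k-x_{k-1}\|$. Their main theorem [12, Theorem 3.3] gives weak convergence for $c_2<c_0$. Shehu [11] later showed, with a pair of rotations, that the constant $1/2$ is sharp for FRB. In another direction, Ou, Themelis and Latafat [10] gave an adaptive FRB method for locally Lipschitz $B$ and subdifferential $A$. These results leave open the admissible range of $c_2$ for $(\alpha,\delta)\neq(0,0)$.

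This paper determines that range, up to its endpoint.

- We define a number $c^*=c^*(\alpha,\delta)$ such that the algorithm of [12] always converges if $c_2<c^*$ (Theorem 3.4). For every $c_2>c^*$ it fails on some problem (Theorem 4.2).
- If $\delta\ge3/4$, or if $\delta\ge0$ and $\alpha\ge1/5$, then (Theorem 5.3)
$$c^*=c_{\rm alt}:=\frac{2(1-\alpha)}{\sqrt{(3+4\delta)\left(3+4\delta+\frac{1-\alpha}{1+3\alpha}\right)}}.$$
- If $\delta\le-3$, or $\alpha=0\ge\delta$, or $(\alpha,\delta)$ is close to $(0,0)$, then (Theorem 5.4)
$$c^*=c_{\rm rot}:=\min_{-1<u<1}\frac{1+\alpha+2\alpha u}{2\sqrt{1-u^2}\,|1-2\delta u|}.$$
- We have $c^*>c_0$ for all $(\alpha,\delta)\ne(0,0)$, and $c^*/c_0$ is unbounded (Theorem 5.5). For instance, $c^*(\frac12,-\frac12)>0.7$, whereas $c_0=1/6$. The larger range also applies to (2).

The proofs use frequency-domain multipliers of O'Shea–Zames–Falb type [14], which were applied to optimization methods in [6]. Kharitenko and Scherer [5] used duality at roots of unity to construct destabilizing nonlinearities in higher dimensions, and Section 4 builds on that idea; related cycles appear in [3]. Here the steps vary and $c_2$ controls $B$ only between consecutive iterates, so exponentially growing orbits need a separate analysis.

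## 2. Preliminaries

We write $C$ for positive constants that may change from line to line. Complex spaces carry the real inner product, that is, the real part of the Hermitian one. The following facts are standard.

**Lemma 2.1** (see [1])**.**

1. The operator $A+B$ is maximally monotone, so its graph is sequentially weak–strong closed. It has a zero if $A$ is strongly monotone.
2. A monotone operator has a maximally monotone extension. A nonexpansive map from a subset of $\mathbb H$ into $\mathbb H$ has a nonexpansive extension to $\mathbb H$ (Kirszbraun).
3. Suppose that $\|x_k-z\|$ converges for every $z$ in a nonempty set $S$, and that all weak cluster points of $(x_k)$ lie in $S$. Then $(x_k)$ converges weakly to a point of $S$ (Opial).

The coefficients of (2) are encoded by the polynomials
$$\rho(w)=(1-w)(1+\alpha w),\qquad \sigma(w)=1-(1-w)^2(1-\delta w).$$
A *multiplier* is a pair of functions on the closed unit disc,
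$$r(w)=r_0+\tfrac12\sum_{j\ge1}r_j|1-w^j|^2,\qquad p(w)=r_0+\tfrac12\sum_{j\ge1}p_j|1-w^j|^2,$$
with nonnegative coefficients and $\sum j^2(r_j+p_j)<\infty$. For $w\ne1$ put
$$\Phi(w)=\frac{2r\operatorname{Re}\rho}{|1-w|^2}-\frac{|r\sigma-p|^2}{|1-w|^4}.$$
The threshold is defined by
$$c(\tau)=\Big(\sup_{(r,p)}\ \inf_{|w|=\tau,\ w\ne1}\Phi(w)\Big)^{1/2},\qquad c^*=\inf_{0<\tau\le1}c(\tau).\tag{3}$$
The supremum is nonnegative because $r=p=0$ is allowed. We also set
$$R=1-\alpha+\alpha|1+w|^2,\qquad G=w(1-\delta w),$$
$$m=\frac{p-r}{|1-w|^2}=\tfrac12\sum_{j\ge1}(p_j-r_j)|1+w+\dots+w^{j-1}|^2,\qquad \Psi=rR-|rG-m|^2.$$
These four functions are continuous on the closed disc.

**Lemma 2.2.** *We have $\Phi=\Psi$ for $|w|=1$, $w\neq1$. If $r_0>0$, then $\Phi\ge\Psi-C(1-|w|^2)$ for $|w|<1$.*

*Proof.* Since $\rho=(1-\alpha)(1-w)+\alpha(1-w^2)$ and $2\operatorname{Re}(1-w^j)=|1-w^j|^2+1-|w|^{2j}$,
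$$\frac{2\operatorname{Re}\rho}{|1-w|^2}\ge R+\frac{1-|w|^2}{|1-w|^2},$$
with equality on the unit circle. Moreover,
$$\frac{r\sigma-p}{|1-w|^2}=rG-m-r(1-\delta w)\frac{1-|w|^2}{1-\bar w}.$$
This gives the first claim. For the second, let $v=(1-|w|^2)/|1-w|\le2$. Then $\Phi\ge\Psi+r_0v^2/(1-|w|^2)-Cv$, and we minimize over $v$. ∎

Truncating the two series therefore approximates $\Phi$ uniformly on each fixed circle. Hence finitely supported multipliers suffice in (3).

## 3. GFRB with non-decreasing step-sizes below the threshold

The following algorithm is that of [12], with the restriction on $c_2$ removed.

**Algorithm 1.** Choose $x_{-1},x_0,x_1\in\mathbb H$, $\lambda_{-1},\lambda_0>0$, $0<c_1<c_2$, and $\gamma_k\ge0$ with $\sum\gamma_k<\infty$. Write
$$d_k=x_k-x_{k-1},\qquad e_k=\lambda_{k-1}(Bx_k-Bx_{k-1}).$$
For $k\ge1$, compute
$$\lambda_k=\begin{cases}c_1\|d_k\|/\|Bx_k-Bx_{k-1}\|,&\text{if }\|e_k\|>c_2\|d_k\|,\\(1+\gamma_{k-1})\lambda_{k-1},&\text{otherwise,}\end{cases}$$
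$$x_{k+1}=J_{\lambda_kA}\big(x_k-\alpha d_k-\lambda_kBx_k-(1+\delta)e_k+\delta e_{k-1}\big).\tag{4}$$

**Lemma 3.1** (cf. [4])**.** *The steps converge to some $\lambda\in(0,\infty)$, and $\|e_k\|\le c_2\|d_k\|$ for all large $k$.*

*Proof.* The first branch gives $c_1/L\le\lambda_k<(c_1/c_2)\lambda_{k-1}$. If it has been used $n$ times up to iteration $k$, then
$$\min\{\lambda_0,c_1/L\}\le\lambda_k\le\lambda_0(c_1/c_2)^n\prod_j(1+\gamma_j).$$
So it is used finitely often, and $(\lambda_k)$ is bounded and eventually non-decreasing. ∎

Fix a multiplier and $c>0$. For arbitrary sequences $(y_k)_{k\in\mathbb Z}$ and $(e_k)_{k\in\mathbb Z}$, define
$$d_k=y_k-y_{k-1},\quad h_k=e_k-\delta e_{k-1},\quad g_k=h_k-h_{k-1}-d_k-\alpha d_{k-1},\quad e_{k,j}=\sum_{i=0}^{j-1}e_{k-i},$$
$$S_k=2r_0\langle g_k,y_k\rangle+\sum_{j\ge1}\big\langle r_j(g_k-g_{k-j}-e_{k,j})+p_je_{k,j},\,y_k-y_{k-j}\big\rangle+c^2\|d_k\|^2-\|e_k\|^2.$$

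**Lemma 3.2.** *Let $0<\tau\le1$ and $\varepsilon\ge0$, and suppose that $\Phi\ge c^2+\varepsilon$ for $|w|=\tau$, $w\ne1$. If $\sum\tau^{2k}(\|y_k\|^2+\|e_k\|^2)<\infty$, then*
$$\sum_k\tau^{2k}S_k\le-\varepsilon\sum_k\tau^{2k}\|d_k\|^2.$$

*Proof.* Complexify $\mathbb H$. On $|w|=\tau$ let $\hat y=\sum y_kw^k$ and $\hat b=(1-w)^{-1}\sum e_kw^k$. Then $\sum g_kw^k=-\rho\hat y+(1-\sigma)\hat b$. By Parseval's identity, $\sum\tau^{2k}S_k$ is the mean over the circle of
$$-2r\operatorname{Re}\rho\,\|\hat y\|^2-2\langle(r\sigma-p)\hat b,\hat y\rangle+|1-w|^2\big(c^2\|\hat y\|^2-\|\hat b\|^2\big).\tag{5}$$
The maximum of (5) over $\hat b$ is $(c^2-\Phi)|1-w|^2\|\hat y\|^2$. A second use of Parseval's identity finishes the proof. ∎

**Lemma 3.3.** *If $c_2<c^*$, the iterates of Algorithm 1 satisfy $\sum\|d_k\|^2<\infty$.*

*Proof.* Let $z$ solve (1), and put $c=c_2$ and $y_k=x_k-z$. Extend $y_k$ and $e_k$ by zero to the indices where they are undefined. By (4), for $k\ge2$,
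$$g_k=\lambda_{k-1}(a_k+Bx_k)\quad\text{for some }a_k\in Ax_k.\tag{6}$$
In particular, $\langle g_k,y_k\rangle\ge0$.

Consider a multiplier supported on $j\le J$, and let $D_k=\sum_{i=0}^{J+2}\|d_{k-i}\|^2$. Since $\lambda_k\to\lambda>0$ and $\|e_k\|\le C\|d_k\|$, for $j\le J$ we have
$$e_{k,j}=\lambda(Bx_k-Bx_{k-j})+o(\sqrt{D_k}),\qquad g_k-g_{k-j}-e_{k,j}=\lambda(a_k-a_{k-j})+o(\sqrt{D_k}).$$
Monotonicity and Lemma 3.1 now give numbers $\theta_k\downarrow0$ such that
$$S_k\ge-\theta_kD_k\quad\text{for all large }k.\tag{7}$$

*Step 1: there is no exponential growth.* The resolvent is nonexpansive and $z=J_{\lambda_kA}(z-\lambda_kBz)$, so $\|y_{k+1}\|\le C\max_{0\le i\le2}\|y_{k-i}\|$. Hence
$$\tau:=\sup\Big\{t\in(0,1]:\sum t^{2k}\|y_k\|^2<\infty\Big\}$$
is positive. Suppose that $\tau<1$. Choose a finitely supported multiplier and $\varepsilon>0$ with $\Phi\ge c^2+\varepsilon$ on $|w|=\tau$. For $0<\eta\le1$ and $n\in\mathbb N$, let
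$$\omega_k=\exp\big(\eta(n-|k-n|)\big),\qquad U=\sum\tau^{2k}\omega_k^2\|y_k\|^2<\infty.$$

Apply Lemma 3.2 to $(\omega_ky_k,\omega_ke_k)$. We have $\omega_{k-i}/\omega_k=1+O(\eta)$ for bounded $i$. Thus the quadratic form of these sequences differs from $\omega_k^2S_k$ by at most $C\eta\omega_k^2\sum_{i=0}^{J+3}\|y_{k-i}\|^2$. Also, $\sum\tau^{2k}\|\omega_ky_k-\omega_{k-1}y_{k-1}\|^2\ge(1-\tau)^2U$ by the triangle inequality. Using (7) for $k\ge K$, we obtain
$$\varepsilon(1-\tau)^2U\le C(\eta+\theta_K)U+C_K.$$
Here $C$ is independent of $n,\eta,K$, and $C_K$ is independent of $n$.

For small $\eta$ and large $K$, this bounds $U$ uniformly in $n$. Letting $n\to\infty$ gives $\sum(\tau\exp\eta)^{2k}\|y_k\|^2<\infty$, contrary to the definition of $\tau$.

*Step 2: summability.* Since $c<c(1)$, some finitely supported multiplier has $\Psi\ge c^2+2\varepsilon$ on the unit circle, with $\varepsilon>0$. Evaluating at $w=1$ shows that $r_0>0$. By Lemma 2.2, $\Phi\ge c^2+\varepsilon$ on $|w|=t$ for all $t<1$ near $1$. Step 1 allows us to apply Lemma 3.2 on these circles, and (7) gives
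$$\varepsilon\sum t^{2k}\|d_k\|^2\le C_K+(J+3)\theta_K\sum t^{2k}\|d_k\|^2,$$
with $C_K$ independent of $t$. Choose $K$ large and let $t\uparrow1$. ∎

**Theorem 3.4.** *Let $A$ be maximally monotone, let $B$ be monotone and Lipschitz, and suppose that (1) has a solution. If $c_2<c^*(\alpha,\delta)$, then the sequence generated by Algorithm 1 converges weakly to a solution of (1). Moreover, $\sum_{k\ge2}\operatorname{dist}^2(0,(A+B)x_k)<\infty$.*

*Proof.* Keep the notation of the preceding proof. By Lemma 3.3, the sequences $(d_k)$, $(h_k)$ and $(g_k)$ are square summable. With (6), this proves the last assertion.

Following the energies in [8, 12], set $V_k=\|y_k\|^2+\alpha\|y_{k-1}\|^2-2\langle h_k,y_k\rangle$. Expanding the inner product gives, for $k\ge2$,
$$0\ge-2\langle g_k,y_k\rangle=V_k-V_{k-1}+\|d_k\|^2+\alpha\|d_{k-1}\|^2+2\langle\alpha d_{k-1}+h_{k-1},d_k\rangle.$$
So $V_k-V_{k-1}$ is bounded above by a summable sequence. Also $V_k\ge\frac12\|y_k\|^2-2\|h_k\|^2$. Therefore $(V_k)$ converges and $(y_k)$ is bounded.

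Since $d_k\to0$ and $h_k\to0$, we get $V_k-(1+\alpha)\|y_k\|^2\to0$. Thus $\|x_k-z\|$ converges for every solution $z$. By (6) and Lemma 2.1(1), every weak cluster point solves (1). Opial's lemma completes the proof. ∎

## 4. Sharpness of the Threshold

Let $W$ be a diagonal matrix on $\mathbb C^n$ whose diagonal entries have modulus $\tau\in(0,1]$. Given $y_0,b_0\in\mathbb C^n$, define for $k\in\mathbb Z$
$$y_k=W^{-k}y_0,\qquad b_k=W^{-k}b_0,\qquad a_k=-\rho(W)y_k-\sigma(W)b_k.$$
These sequences satisfy the GFRB recursion with unit step:
$$y_k+a_k=(1-\alpha)y_{k-1}+\alpha y_{k-2}-(2+\delta)b_{k-1}+(1+2\delta)b_{k-2}-\delta b_{k-3}.\tag{8}$$
If $\tau<1$, let $\mathcal J=\{1,2,\dots\}$. If $\tau=1$, we require $W^N=I$ for some $N\ge2$ and let $\mathcal J=\{1,\dots,N-1\}$. We call the sequences a *$(\tau,c)$-orbit* if
$$\inf_{j\in\mathcal J}\langle a_0-a_{-j},y_0-y_{-j}\rangle>0,\qquad\inf_{j\in\mathcal J}\langle b_0-b_{-j},y_0-y_{-j}\rangle>0,\qquad\|b_0-b_{-1}\|<c\|y_0-y_{-1}\|.$$
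Raising all indices by one multiplies every inner product by $\tau^{-2}$.

**Lemma 4.1.** *If $c>c(\tau)$, a $(\tau,c)$-orbit exists.*

*Proof.* Suppose that there is none. We show that $c(\tau)\ge c$.

*Step 1: separation.* For $\tau<1$, let $w$ range over $|w|=\tau$, and compactify $\mathcal J$ by adding $\infty$, with $w^\infty=0$. For $\tau=1$, fix a large $N$ and let $w$ range over the $N$th roots of unity other than $1$. Let $\Omega$ be the disjoint union of two copies of $\mathcal J$ and one extra point. For $y,b\in\mathbb C$ and $a=-\rho(w)y-\sigma(w)b$, the numbers
$$|1-w^j|^2\langle a,y\rangle,\qquad|1-w^j|^2\langle b,y\rangle,\qquad|1-w|^2(c^2|y|^2-|b|^2)$$
define a continuous function on the compact space $\Omega$. Finite sums of these functions form a convex cone. A strictly positive element of the cone would give an orbit, with one coordinate for each summand.

By the Hahn–Banach and Riesz theorems, some nonzero positive measure on $\Omega$ is nonpositive on the cone. Denote its masses by $r_j$, $p_j$ and $\mu$, and put $r_0=0$. Then (5) is always nonpositive once its last term is multiplied by $\mu$.

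If $\mu=0$, this forces $r\sigma=p$ at every admissible $w$. But $\sigma(w)$ is nonreal at some admissible $w$; for $\tau=1$ take $w=\exp(2\pi i/N)$. At this point $r=p=0$ and every $|1-w^j|$ is positive, so all masses vanish, a contradiction. We may therefore take $\mu=1$, which gives $\Phi\ge c^2$ at every admissible $w$.

If $\tau<1$, move the masses at indices $j>J$ to $J$ and let $J\to\infty$. This proves $c(\tau)\ge c$.

*Step 2: uniform bounds for $\tau=1$.* At the admissible roots, $\Psi\ge0$ gives $r(\operatorname{Im}G)^2\le R\le4$. Choose $\eta>0$ such that, for large $N$, more than half of the roots satisfy $|\operatorname{Im}G|\ge\eta$. Every root is a product of two such roots, and $r(ww')\le2r(w)+2r(w')$. Hence $r\le16/\eta^2$ at all roots. The inequality $|rG-m|^2\le rR$ then bounds $m$ at the roots other than $1$, uniformly in $N$. Redefine $m(1)=0$. The relation $p=r+|1-w|^2m$ still holds at all roots.

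*Step 3: smoothing.* Take $N=M^2$, $k_j=(1-|j|/M)_+$, and the Fejér kernel $K(w)=\sum_{j\in\mathbb Z}k_jw^j$. For $|w|=1$ and $\zeta^N=1$, the weights $\pi_\zeta=K(w\bar\zeta)/N$ satisfy
$$0\le\pi_\zeta\le1/M,\qquad\sum_\zeta\pi_\zeta=1,\qquad\sum_\zeta\pi_\zeta|w-\zeta|^2=2/M.$$
Put $\tilde r(w)=\sum\pi_\zeta r(\zeta)$ and $\tilde m(w)=\sum\pi_\zeta m(\zeta)$. Since $\Psi$ is concave in $(r,m)$ and $R,G$ are Lipschitz,
$$\tilde rR-|\tilde rG-\tilde m|^2\ge c^2-CM^{-1/2}\quad\text{on }|w|=1.\tag{9}$$

Let hats denote discrete Fourier coefficients. They are real and even, and $\hat r_j,\hat p_j\le0$ for $1\le j<N$. The trigonometric polynomial $\tilde r$ has coefficients $k_j\hat r_j$. The polynomial $\tilde p=\tilde r+|1-w|^2\tilde m$ has degree at most $M$ and coefficients $k_j\hat p_j+\epsilon_j$, where
$$|\epsilon_j|\le(|\hat m_{j-1}|+|\hat m_{j+1}|)/M.$$
By the Cauchy–Schwarz inequality and Parseval's identity, $\sum_{j=1}^M|\epsilon_j|\le CM^{-1/2}$.

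Add $\sum_{j=1}^M|\epsilon_j||1-w^j|^2$ to both $\tilde r$ and $\tilde p$. All their nonconstant Fourier coefficients are now nonpositive, and they share the value $\tilde r(1)\ge0$ at $1$. They therefore define a multiplier. This correction leaves $\tilde m$ unchanged and preserves (9) with a larger $C$. Letting $M\to\infty$ gives $c(1)\ge c$. ∎

**Theorem 4.2.** *Let $c_2>c^*(\alpha,\delta)$ and $0<c_1<c_2$, and let $(\gamma_k)$ be any nonnegative summable sequence. There are a finite-dimensional instance of (1) with a unique solution, and initial data, for which Algorithm 1 does not converge.*

*Proof.* By Lemma 4.1 there is a $(\tau,c_2)$-orbit for some $\tau$. Thus there is $\varepsilon>0$ such that, for $l<k$, either the orbit repeats at $l$ and $k$, or
$$\langle a_k-a_l,y_k-y_l\rangle\ge\varepsilon\|y_k\|^2,\qquad\langle b_k-b_l,y_k-y_l\rangle\ge\varepsilon\|y_k\|^2.\tag{10}$$
Also $\|y_l\|\le\|y_k\|$ and $\|b_k-b_l\|\le C\|y_k\|$. Hence $y_k\mapsto y_k-\eta b_k$ is well defined and nonexpansive for small $\eta>0$. Extend it to a nonexpansive map $T$ on $\mathbb C^n$. On $\mathbb H=\mathbb C^n\times\mathbb R$ define
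$$B(y,s)=\big((y-Ty)/\eta,\,0\big).$$
This operator is monotone and Lipschitz, and $B(y_k,s)=(b_k,0)$.

Let $\lambda_{-1}=\lambda_0=\prod_j(1+\gamma_j)^{-1}$ and $\lambda_k=(1+\gamma_{k-1})\lambda_{k-1}$, so that $\lambda_k\uparrow1$. We arrange that the iterates are $x_k=(y_k,s_k)$, with $s_k$ chosen below. These points never trigger the first branch of the step-size rule. They satisfy (4) provided that $(a_k',t_k)\in Ax_k$ for $k\ge2$, where
$$t_k=\big((1-\alpha)s_{k-1}+\alpha s_{k-2}-s_k\big)/\lambda_{k-1}$$
and $a_k'$ is determined by the first component of (4). The vector $a'_k$ does not depend on $(s_k)$. Comparison with (8) gives $a_k'-a_k=o(\|y_k\|)$.

By (10), there is $K\ge2$ such that
$$\langle a_k'-a_l',y_k-y_l\rangle-\tfrac\varepsilon8\|y_k-y_l\|^2$$
is nonnegative for $k>l\ge K$. For $2\le l<K$ and $k>l$ it is bounded below: it is bounded if $\tau=1$, and positive for large $k$ if $\tau<1$.

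Take $s_k=M^{K-k}$ for $k<K$ and $s_k=0$ otherwise. For $2\le l<K$ and $k>l$, the number $t_l$ is a polynomial in $M$ with positive leading coefficient. Its degree exceeds the degrees of $t_k$ and $s_l$. Since $t_k=0$ for $k\ge K+2$,
$$(t_l-t_k)(s_l-s_k)-\tfrac\varepsilon8(s_l-s_k)^2\to\infty\qquad(M\to\infty)$$
uniformly over these pairs. So for large $M$, the pairs $(x_k,(a_k',t_k))$, $k\ge2$, form an $\varepsilon/8$-strongly monotone graph.

Subtract $\frac\varepsilon8I$, extend maximally, and add $\frac\varepsilon8I$ back to obtain $A$. Then $A+B$ has a unique zero and Algorithm 1 generates $(x_k)$. Finally, $\|x_k-x_{k-1}\|\ge\|y_0-y_{-1}\|>0$ for all $k\ge0$. ∎

## 5. Explicit Values of the Threshold

On the unit circle, write $u=\operatorname{Re}w$, $s=(1-u)/2$ and $G=X+iY$. Then
$$R=1+\alpha+2\alpha u,\qquad X=u-\delta(2u^2-1),\qquad Y^2=(1-u^2)(1-2\delta u)^2.$$
We also put
$$n=1-\alpha,\qquad N=1+3\alpha,\qquad q=N/n,\qquad\kappa=3+4\delta.$$

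**Lemma 5.1.** *We always have $c^*\le c_{\rm rot}$. If $\delta>-3/4$, then $c^*\le c_{\rm alt}$.*

*Proof.* The first bound follows from $\Psi\le rR-r^2Y^2\le R^2/(4Y^2)$. For the second, suppose that $\Psi\ge c^2$ on the unit circle. At $w=1$ this gives $r_0\ge c^2/N$. At $w=-1$, maximizing over $r$ and using $p\ge r_0$,
$$c^2\le rn-\frac{(\kappa r+p)^2}{16}\le\frac{4n^2}{\kappa^2}-\frac{np}{\kappa}\le\frac{4n^2}{\kappa^2}-\frac{c^2}{\kappa q}.$$
This says that $c\le c_{\rm alt}$. ∎

For lower bounds, the next lemma reduces the work to the unit circle.

**Lemma 5.2.** *Let $c>0$. Suppose that, on the unit circle, a multiplier satisfies $\Psi\ge c^2$ and $r=r_0\frac{1+\mu s}{1+\nu s}$ with $\mu\ge\nu\ge0$. Assume one of the following:*

*(a) $\nu=0$, $p_j=0$ for $j>3$, and $p_2+6p_3\le c/2$;*

*(b) $p\equiv r_0$ and $r_0(\mu-\nu)\le2c$.*

*Then $c^*\ge c$.*

Every $r$ of this form with $r_0\geq0$ is admissible in a multiplier. This is clear for $\nu=0$. For $\nu=4\psi/(1-\psi)^2$ with $0<\psi<1$, the Poisson kernel gives $\frac{\nu s}{1+\nu s}=\frac{1-\psi}{1+\psi}\sum_{j\ge1}\psi^j|1-w^j|^2$.

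*Proof.* Clearly $c(1)\ge c$. By Lemma 4.1, it suffices to exclude a $(\tau,c)$-orbit with $\tau<1$. Suppose that one exists, with $\|y_0\|=1$. It tends to zero as $k\to-\infty$, so $\langle a_k,y_k\rangle\ge0$ and $\langle b_k,y_k\rangle\ge0$.

Write $\mu=4\phi/(1-\phi)^2$ and $\nu=4\psi/(1-\psi)^2$ with $0\le\psi\le\phi<1$. On the unit circle, $r$ is a positive multiple of $|f|^2$, where
$$f(w)=\frac{1-\phi w}{1-\psi w}=1-\sum_{j\ge1}\phi_jw^j,\qquad\phi_j=(\phi-\psi)\psi^{j-1}.$$
Keep the orbit for $k\le0$. For $k\ge1$, replace it by $y_k=\sum_j\phi_jy_{k-j}$ and $b_k=b_0$, with $a_k$ given by (8). Then $y_k=\phi^{k-1}y_1$ for $k\ge1$. Thus $(y_k)$ is summable, and $(a_k)$ and $(b_k)$ are bounded.

With $e_k=b_k-b_{k-1}$ we have $g_k=a_k+b_k$. Lemma 3.2 on the unit circle gives $\mathcal A+\mathcal B\le0$, where
$$\mathcal A=\sum_k\Big(2r_0\langle a_k,y_k\rangle+\sum_jr_j\langle a_k-a_{k-j},y_k-y_{k-j}\rangle\Big),$$
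$$\mathcal B=\sum_k\Big(2r_0\langle b_k,y_k\rangle+\sum_jp_j\langle b_k-b_{k-j},y_k-y_{k-j}\rangle+c^2\|d_k\|^2-\|e_k\|^2\Big).$$
We reach a contradiction by showing that $\mathcal A\ge0$ and $\mathcal B>0$.

*The sum $\mathcal A$.* By the factorization of $r$, it is a positive multiple of
$$\sum_k\Big\langle a_k-\sum_j\phi_ja_{k-j},\ y_k-\sum_j\phi_jy_{k-j}\Big\rangle.$$
The terms with $k\ge1$ vanish, and the others are positive multiples of the term $k=0$. Put $\phi_\infty=1-\sum_j\phi_j>0$, $a_{-\infty}=y_{-\infty}=0$ and $M_j=\langle a_0-a_{-j},y_0-y_{-j}\rangle\ge0$. By Lagrange's identity, the term $k=0$ equals
$$\sum_{1\le j\le\infty}\phi_jM_j-\sum_{1\le i<j\le\infty}\phi_i\phi_j\tau^{2i}M_{j-i}.$$
This is nonnegative because $\phi_{i+l}\le\phi_l$ for finite $i$ and $1\le l\le\infty$, and $\sum_i\phi_i\le1$.

*The sum $\mathcal B$.* Its terms with $k\le0$ are positive. The remaining terms add up to
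$$\frac{2r_0}{1-\phi}\langle b_0,y_1\rangle+c^2\sum_{k\ge1}\|d_k\|^2+\sum_{k,l\ge1}p_{k+l}\langle b_0-b_{-l},y_k-y_{-l}\rangle.\tag{11}$$
It remains to show that (11) is nonnegative.

In case (a), $y_k=\phi^ky_0$ for $k\ge0$. The first term is nonnegative and the second is at least $c^2(1-\phi)/2$. Write
$$y_k-y_{-l}=\tfrac12(1+\phi^k)(y_0-y_{-l})-\tfrac12(1-\phi^k)(y_0+y_{-l}).$$
By monotonicity along the orbit,
$$\langle b_0-b_{-l},y_k-y_{-l}\rangle\ge-\tfrac k2(1-\phi)\|b_0-b_{-l}\|\,\|y_0+y_{-l}\|.$$
The product of norms is at most $2c$ for $l=1$, by the parallelogram law, and at most $8c$ for $l=2$. So the last sum in (11) is at least $-c(1-\phi)(p_2+6p_3)$, and (11) is nonnegative.

In case (b), let $v=(I-\psi W)^{-1}y_0$ and $v'=(I-W)v$. Then
$$y_1=(\phi-\psi)v,\qquad y_0=(1-\psi)v+\psi v',\qquad d_1=-(1-\phi)v-\psi v',\qquad\|d_0\|\le2\|v'\|.$$
Since $\langle v,v'\rangle\ge0$, we get $\|d_1\|^2\ge2\psi(1-\phi)\|v\|\|v'\|$. Since $W$ is normal,
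$$(1-\psi)\langle b_0,v\rangle\ge-\psi\langle b_0,v'\rangle\ge-\psi\|e_0\|\|v\|\ge-2c\psi\|v\|\|v'\|.$$
Finally,
$$\mu-\nu=\frac{4(\phi-\psi)(1-\phi\psi)}{(1-\phi)^2(1-\psi)^2}\ge\frac{4(\phi-\psi)}{(1-\phi)^2(1-\psi)}.$$
Hence (11) is at least $c\psi(1-\phi)\big(2c-r_0(\mu-\nu)\big)\|v\|\|v'\|\ge0$. ∎

### 5.1. The value $c_{\rm alt}$

**Theorem 5.3.** *If $\delta\ge3/4$, or if $\delta\ge0$ and $\alpha\ge1/5$, then $c^*=c_{\rm alt}$.*

*Proof.* By Lemma 5.1 we need only the lower bound. The hypothesis says that $\kappa\ge6$, or that $\kappa\ge3$ and $q\ge2$. Put
$$c=c_{\rm alt},\qquad r_0=\frac{c^2}N=\frac{4n}{\kappa(\kappa q+1)},\qquad Z=2q+\frac1\kappa,\qquad g=\delta-1.$$
Note that $r_0\le2c/(\kappa q)$. Both multipliers below have $r=r_0Z$ and $p=r_0$ at $s=1$, which gives $\Psi=c^2$ there. We use the expansions
$$R=N-4\alpha s,\qquad|G|^2=g^2+4\delta s,\qquad X=-g+(8\delta-2)s-8\delta s^2.\tag{12}$$

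We first check that
$$F_0:=N\max\{4g,Z-1\}-4\alpha-r_0(\kappa-5)^2\ge0.$$
Since $4\alpha=N-n$, $Z-1\geq1$ and $r_0\le4n/\kappa^2$, it suffices that $\max\{\kappa-7,Z-1\}\ge4(1-5/\kappa)^2$. For $\kappa<6$ this follows from $Z-1\ge3$, and for $6\le\kappa\le10$ from $Z-1\ge1$. For $\kappa\ge10$, the right side is at most $\frac25(\kappa-5)\le\kappa-7$.

*Case 1: $4g\ge Z-1$.* Take
$$\nu=\frac{4g}{Z-1}-1,\qquad\mu=\nu+4g,\qquad r=r_0\frac{1+\mu s}{1+\nu s},\qquad p=r_0.$$
Then $m=-r_0g/(1+\nu s)$. By (12), $\Psi-c^2=r_0sF(s)/(1+\nu s)^2$, where
$$F(s)=4(1+\nu s)\big(gN-\alpha(1+\mu s)\big)-r_0\big[g^2\mu^2s+(1+\mu s)\big((\kappa-5)^2+4\delta\nu s\big)\big].$$
This function is concave, with $F(0)=F_0$ and $F(1)=0$. Hence $\Psi\ge c^2$. Also $r_0(\mu-\nu)=r_0(\kappa-7)\le2c$, so Lemma 5.2(b) applies.

*Case 2: $4g<Z-1$.* Take
$$\mu=Z-1,\qquad b=\mu-4g,\qquad r=r_0(1+\mu s),\qquad p=r_0\big(1+bs(1-s)\big).$$
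The only nonzero $p_j$ is $p_2=r_0b/8$. Since $b\le2q+10/3\le2\kappa q$, we have $p_2\le c/2$. Now $m=-r_0(g+bs/4)$, and (12) gives $\Psi-c^2=r_0sF(s)$ with
$$F(s)=\mu N-4\alpha(1+\mu s)-r_0\big[(g\mu-b/4)^2s+(1+\mu s)\big((\kappa-5)^2+bs(8\delta-1-4\delta s)\big)\big].$$
Again $F(0)=F_0$ and $F(1)=0$. The cubic coefficient of $F$ is nonnegative, so $F(s)/(1-s)$ is concave. It is therefore enough to show that $-F'(1)\ge0$. Differentiating,
$$-F'(1)=4\alpha(Z-1)+r_0\Big[\frac{(\kappa Z+1)^2}{16}-(Z+1)^2\Big]=n\Big[qZ-2q+1-\frac{4(Z+1)^2}{\kappa(\kappa q+1)}\Big].$$
This is nonnegative exactly when
$$\frac{\kappa q+1}{2q+1+1/\kappa}\cdot\frac{\kappa(2q-2+1/q)+1}{2+(1+1/\kappa)/q}\ge4.$$
Both factors increase with $\kappa\ge3$ and with $q\ge1$. The product is $49/(19/6)^2>4$ at $(\kappa,q)=(6,1)$, and $119/(16/3)^2>4$ at $(3,2)$. Thus $\Psi\ge c^2$, and Lemma 5.2(a) applies. ∎

### 5.2. The value $c_{\rm rot}$

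**Theorem 5.4.** *Let $u_1$ attain the minimum defining $c_{\rm rot}$. Then $c^*=c_{\rm rot}$ in each of the following cases:*

1. *$\delta\le0$ and $X(u_1)\ge0$, which holds in particular if $\alpha=0\ge\delta$;*
2. *$\delta\le-3$;*
3. *$(\alpha,\delta)$ is sufficiently close to $(0,0)$.*

*Proof.* By Lemma 5.1, it suffices to verify the hypotheses of Lemma 5.2(a) with $c=c_{\rm rot}$. Put $\beta=-\delta$ and $\xi=X(u_1)$, and regard all functions as polynomials in $u$.

The polynomial $\Delta=R^2/(4c^2)-Y^2$ is nonnegative on $[-1,1]$ and has a double zero at $u_1$. Since $\Delta-(X-\xi)^2=R^2/(4c^2)-|G-\xi|^2$ has degree at most two,
$$\Delta=(X-\xi)^2+\eta(u-u_1)^2,\qquad\eta=\alpha^2/c^2+4\beta\xi.\tag{13}$$
Every multiplier satisfies
$$\Psi-c^2=r^2\Delta-\Big(c-\frac{rR}{2c}\Big)^2-(rX-m)^2.\tag{14}$$
The multipliers in Lemma 5.2(a) have the form
$$r=r_0+r_1(1-u),\qquad m=\tfrac12(p_1-r_1)+p_2(1+u)+\tfrac12p_3(1+2u)^2.\tag{15}$$

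*Case 1.* Take $r\equiv2c^2/R(u_1)$ and $m=\xi r$, so that $p_1=2\xi r\ge0$. By (13) and (14),
$$\Psi-c^2=4\beta\xi r^2(u-u_1)^2\ge0.$$
If $\alpha=0$, then $u_1\ge0$. Stationarity reads $u_1+2\beta(2u_1^2-1)=0$, so $\xi=u_1/2\ge0$.

*Case 2.* By Case 1 we may assume that $\xi<0$. Write $X-\xi=2\beta(u-u_1)(u-u_2)$, where $u_1+u_2=-1/(2\beta)$. The parabola $X$ takes the value $\beta-3+1/\beta>0$ at both $-1+1/(2\beta)$ and $1-1/\beta$. Hence
$$-1+\frac1{2\beta}<u_1,u_2<1-\frac1\beta.\tag{16}$$
Dividing (13) by $(u-u_1)^2$ and evaluating at $u_2$ shows that $\eta\ge0$. In particular, $\alpha>0$.

Put $\ell=(1+\alpha)/(2\alpha)>1$, $\omega=\beta-\xi$ and $\chi=-4\beta\xi>0$. Then (13) becomes
$$\chi u^2+2\omega u+1+\omega^2-\chi=\frac{\alpha^2}{c^2}(\ell+u)^2-\eta(u-u_1)^2.\tag{17}$$
Comparing logarithmic derivatives at $u_1$ gives
$$(\ell-\omega)(\omega+\chi u_1)=(1-\chi)(1+\omega u_1).\tag{18}$$
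The quadratic (17) is nonpositive at $-\ell$. So its reduced discriminant, $(1-\chi)(\beta+\xi)^2$, is nonnegative.

The number $\beta+\xi=u_1(1+2\beta u_1)$ is nonzero. Indeed, $Y(u_1)\ne0$, and $u_1=0$ would give $\ell=1/(2\beta)<1$ in (18). Therefore $\chi\le1$, that is, $|\xi|\le1/(4\beta)$.

Since $0\le(1-\chi)\omega\le\omega+\chi u_1$ and $\omega+\chi u_1>0$, equation (18) places $\ell-\omega$ between $0$ and $u_1+1/\omega$. With (16) and $\beta\ge3$, we obtain
$$2+\frac1{2\beta}\le\ell\le2\beta-1,\qquad\ell-u_1-\frac1\beta\ge2.\tag{19}$$

Now choose
$$r_1=\frac{c^2}{\alpha(\ell+u_1)(\ell+u_2)},\quad r=r_1(\ell+u_1+u_2-u),\quad\epsilon=\frac{|\xi|r_1}{2\beta-1},\quad m=\xi r+\epsilon(X-\xi).$$
By (19), $r\ge r_1$ and $r\ge r_1|u-u_2|$ on $[-1,1]$. Comparison with (15) gives $p_2=0$, $p_3=\beta\epsilon$, and
$$p_1=r_1+2\xi r(-1)+\epsilon(\beta-2-2\xi)\ge r_1\Big(1-\frac{\ell+1}{2\beta}\Big)\ge0.$$
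We have $rR=2c^2-2\alpha r_1(u-u_1)(u-u_2)$ and $\alpha^2/c^2=\eta+\chi$. Thus (14) yields
$$\frac{\Psi-c^2}{(u-u_1)^2}=\eta\big[r^2-r_1^2(u-u_2)^2\big]+\chi r_1\Big[\frac{\beta(2r-\epsilon)}{2\beta-1}-r_1\Big](u-u_2)^2.$$
Both brackets are nonnegative, the second because $r\ge r_1$ and $\epsilon\le r_1/\beta$.

Finally, $|Y(u_1)|\ge\beta-1-|\xi|\ge1$, so $r_1\le r(u_1)=c/|Y(u_1)|\le c$. Hence $6p_3\le6r_1/20\le c/2$.

*Case 3.* As $(\alpha,\delta)\to(0,0)$, the function $|Y|/R$ converges uniformly to $\sqrt{1-u^2}$. Thus $c\to1/2$ and $u_1\to0$. Take
$$r=\frac{2c^2}{R(u_1)}-\frac{u-u_1}8,\qquad m=\xi r(u_1)+\frac{u-u_1}{20}.$$
By (14), $(\Psi-c^2)/(u-u_1)^2$ is a polynomial. Its coefficients converge to those of
$$\tfrac1{20}\big(1-\tfrac u4-\tfrac1{20}\big)-\tfrac1{64},$$
which is positive on $[-1,1]$. In (15), $p_3=0$ and $(r_0,r_1,p_1,p_2)\to(\frac38,\frac18,\frac1{40},\frac1{20})$. So Lemma 5.2(a) applies near the origin. ∎

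### 5.3. Comparison with the earlier range

**Theorem 5.5.** *If $\delta\ge0$, then*
$$\frac{\sqrt3}2\,c_{\rm alt}\le\frac{2(1-\alpha)}{3+4\delta+\frac{1-\alpha}{1+3\alpha}}\le c^*\le c_{\rm alt}.$$
*If $\delta<0$, then*
$$(c^*)^2\ge\max_{r>0}\min\big\{r(1-\alpha)-r^2(1+\delta)^2,\ r(1+3\alpha)-r^2(1-\delta)^2\big\}.$$
*Moreover, $c^*>c_0$ for all $(\alpha,\delta)\ne(0,0)$. For $\delta\le-3$ we have $c^*/c_0\ge\frac12\sqrt{(1+3\alpha)/(1-\alpha)}$.*

*Proof.* Let $\delta\ge0$ and $0<\vartheta\le1$. Take
$$c=\frac{2n}{\kappa+\vartheta},\qquad r=\frac{8n}{(\kappa+\vartheta)^2}\big(\vartheta+(1-\vartheta)s\big)=:r_0+as,\qquad p=r_0.$$
Then $\Psi=r\,(R-r|G|^2-aX/2)-a^2/16$. By (12), the expression in parentheses is affine in $s$, with slope $-4\alpha-4\delta r_0-a\delta(\delta+2)\le0$. Hence $\Psi$ is concave in $s$. It equals $c^2$ at $s=1$, and at $s=0$ it equals
$$c^2\Big[2q\vartheta-\Big(\frac{1+(3-4\delta)\vartheta}{3+4\delta+\vartheta}\Big)^2\Big].$$
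The fraction has modulus at most $1$. So $\vartheta=1/q$ gives $c^*\ge2n/(\kappa+1/q)$ by Lemma 5.2(a). The ratio of this bound to $c_{\rm alt}$ is $\sqrt{\kappa/(\kappa+1/q)}\ge\sqrt3/2$, and the upper bound is Lemma 5.1.

The lower bound exceeds $c_0=2n/(\kappa+1)$ when $\alpha>0$. If $\alpha=0<\delta$, the bracket exceeds $1$ at $\vartheta=1$. Some $\vartheta<1$ is then admissible, and again $c^*>c_0$.

Let $\delta<0$. For constant $r=p$, the function $\Psi$ is affine in $u$, and its endpoint values give the stated bound by Lemma 5.2(a). If $\alpha>0$, both values exceed $c_0^2$ at $r=n/(2(1+|\delta|)^2)$. If $\alpha=0$, Theorem 5.4 gives $c^*=1/(2\max|Y|)$. Here $\max|Y|<1+|\delta|$, because $|G|=1+|\delta|$ only at $w=1$, where $Y=0$.

Finally, $R=N(1-s)+ns\ge\sqrt{nN(1-u^2)}$. Hence $c_{\rm rot}\ge\sqrt{nN}/(2+4|\delta|)$, and the last claim follows from Theorem 5.4. ∎

**Example 5.6.** Let $(\alpha,\delta)=(\frac12,-\frac12)$, so that $c_0=1/6$. In (15), take $r_0=\frac13$, $r_1=\frac12$, $p_2=\frac1{12}$ and $p_1=p_3=0$. Then
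$$144\,\Psi=71+4u(1+3u)(1-u^2)\ge71-\tfrac13>144\cdot0.7^2.$$
Lemma 5.2(a), together with Lemma 5.1 at $u=1/5$, gives $0.70<c^*<0.73$.

**Corollary 5.7.** *The constant-step method (2) converges weakly to a solution whenever $\lambda L<c^*$. In the cases of Theorem 5.4, it converges for all instances of (1) and all initial points if and only if $\lambda L<c_{\rm rot}$.*

*Proof.* Take $\gamma_k=0$, $\lambda_{-1}=\lambda_0=\lambda$ and $\lambda L<c_2<c^*$. Algorithm 1 then coincides with (2), and Theorem 3.4 applies.

For the converse we use two rotations, as in [11]. Let $w$ be a point of the unit circle with real part $u_1$, and let $b=iR(w)/(2Y(w))$ and $a=-\rho(w)-\sigma(w)b$. Then $|b|=c_{\rm rot}$. Since $\operatorname{Re}\rho=|1-w|^2R/2$ and $\operatorname{Im}\sigma=|1-w|^2Y$, the number $a$ is purely imaginary. On $\mathbb C$, the operators $Ax=ax/\lambda$ and $Bx=bx/\lambda$ are monotone, and $B$ is $L$-Lipschitz if $\lambda L\ge c_{\rm rot}$. The sequence $x_k=w^{-k}$ satisfies (2) and does not converge. ∎

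## 6. Conclusion

The convergence theorem of [12] holds for all $c_2<c^*(\alpha,\delta)$ and fails for all $c_2>c^*(\alpha,\delta)$. The earlier bound is sharp only for FRB itself. These results concern the admissible range and make no claim about speed of convergence.

Three questions remain. We have no closed form for $c^*$ on part of the bounded region $-3<\delta<3/4$, where (3) and the explicit bounds of Section 5 apply. The endpoint $c_2=c^*$ is not decided in general. Finally, for constant steps chosen from the global Lipschitz constant, we have shown sharpness only where $c^*=c_{\rm rot}$.

## References

1. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
2. Dung (2025), the paper introducing GFRB; cited here after [12, reference 10].
3. B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
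4. P. T. Hoai (2025), the paper introducing the step-size rule; cited here after [12, reference 14 and Lemma 3.1].
5. A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.
6. L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016), 57–95.
7. P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979), 964–979.
8. Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* 30 (2020), 1451–1472.
9. M. Morin, S. Banert and P. Giselsson, Nonlinear forward-backward splitting with momentum correction, arXiv:2112.00481.
10. H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.
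11. Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373.
12. S. Soe, V. Vetrivel and J.-C. Yao, On generalized forward-reflected-backward method for monotone inclusion problems, arXiv:2509.02005.
13. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000), 431–446.
14. G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968), 89–108.
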